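# Train-validation duality at degenerate minima and in deep classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Train on Validation (ToV) scores a candidate example by how much its loss drops when the model is trained on the validation set. The method rests on a duality: after many epochs, this score should match the first-order effect of the candidate on the validation loss. Jain, Montanari and Sasoglu proved this for minima with a positive definite Hessian, and for linear least squares.

We prove the duality for smooth nonconvex losses at arbitrary local minima, for almost every initialization from which gradient descent converges at rate $O(k^{-1/2})$. The exponent is optimal in our smoothness class: for every smaller exponent, there is a strictly convex loss on which the two scores have opposite signs infinitely often. For analytic losses and stable gradient flow trajectories, no rate condition is needed. We also prove the duality, at most horizons, for deep networks trained with the log-loss, whose weights diverge. In each case the common leading term is half of a damped influence function, with damping equal to the inverse training time.

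## 1 Introduction

Selecting data for fine-tuning requires an estimate of how much each candidate would help on a target distribution. Retraining once per candidate is too expensive. The ToV method of Jain et al. (2025) runs the reverse experiment just once: it trains on target samples and records the change in every candidate's loss. This paper asks when the two experiments agree.

Let $\ell(\theta;\mathbf z)$ be a loss with parameters $\theta\in\mathbb R^p$. Write $f=\widehat R_U$ for its average over a base set $U$ of size $m$, and $\widehat R_{\rm val}$ for its average over $m_{\rm val}$ validation examples. Fix a candidate $\mathbf x_i$. Throughout, $f$ is $C^2$, and $\widehat R_{\rm val}$ and $\ell(\,\cdot\,;\mathbf x_i)$ are $C^1$. The base model is trained by gradient descent (GD) with learning rate $\eta$:
$$
\theta_{k+1}=T(\theta_k),\qquad T(\theta):=\theta-h\nabla f(\theta),\qquad h:=\eta m .
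$$
Method B of Jain et al. trains a second model, started at $\theta'_0=\theta_0$, and compares the two over $L$ epochs:
$$
\theta'_{k+1}=T(\theta'_k)-\varepsilon\eta m_{\rm val}\nabla\widehat R_{\rm val}(T(\theta'_k)),\qquad
\Upsilon_i(\varepsilon,L):=\frac1L\sum_{k=1}^L\big[\ell(\theta_k;\mathbf x_i)-\ell(\theta'_k;\mathbf x_i)\big].
$$
The quantity to be estimated is the *ideal score*: the decrease in validation loss, averaged over epochs, caused by adding $\mathbf x_i$ to $U$.

### 1.1 Train-validation duality: motivation and results

Set $A_k=\nabla^2f(\theta_k)$, $g_k=\nabla\ell(\theta_k;\mathbf x_i)$ and $r_k=\nabla\widehat R_{\rm val}(\theta_k)$. The first-order responses to the two perturbations are given by $u_0=w_0=0$ and
$$
u_{k+1}=(I-hA_k)u_k+g_k,\qquad w_{k+1}=(I-hA_k)w_k+r_{k+1}. \tag{1}
$$
In this notation, the linearized ideal and ToV scores of Jain et al. are
$$
S_i^{\rm lin}(L)=\frac\eta L\sum_{k=1}^L\langle r_k,u_k\rangle,\qquad
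\Upsilon_i^{\rm lin}(L)=\frac{\eta m_{\rm val}}L\sum_{k=1}^L\langle g_k,w_k\rangle. \tag{2}
$$
*Duality* means that $S_i^{\rm lin}$ and $\Upsilon_i^{\rm lin}/m_{\rm val}$ agree to leading order as $L\to\infty$.

Theorem 2 of Jain et al. proves duality when $\theta_k\to\theta_\infty$ and $Q:=\nabla^2f(\theta_\infty)\succ0$. Their Theorem 3 proves it for overparametrized linear least squares, where the scores grow linearly in $L$ and are governed by the projector $P$ onto $\ker Q$. In both cases $A_k$ can be replaced by $Q$.

At a degenerate minimum of a nonlinear model this replacement fails, because curvature of order $1/k$ affects the leading term. Heuristically, if $hA_k\approx B/k$, a perturbation made at time $s$ reaches time $k$ multiplied by $(s/k)^B$. Summing over $s$ gives the symmetric matrix $k(I+B)^{-1}$, which suggests
$$
S_i^{\rm lin}(L)\approx\frac{\Upsilon_i^{\rm lin}(L)}{m_{\rm val}}\approx\frac1{2m}\Big\langle r_L,\Big(A_L+\frac1{hL}I\Big)^{-1}g_L\Big\rangle. \tag{3}
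$$
The difficulty is to show that the rescaled Hessians $hkA_k$ settle down. Section 2 proves (3) at degenerate minima and shows that it can fail when these matrices keep rotating. Section 3 proves it for deep classifiers, where there is no minimizer. Proofs are in the appendices.

### 1.2 Related work

Influence along a training trajectory was studied by Hara et al. (2019) and Pruthi et al. (2020). Ko et al. (2024) proposed exchanging training and test examples as an empirical hypothesis. Other methods that score by forward passes include those of Ma and Nyarko (2025) and Yang et al. (2026).

Damped influence functions appear in Koh and Liang (2017). Bae et al. (2024) related the damping to the inverse training time, using an approximation in which the Hessian is stationary on segments of training. We show that this damping is asymptotically exact in regimes where the Hessian is not stationary.

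Apart from Jain et al., the closest result is Theorem 2 of Mlodozeniec et al. (2025), which identifies the limiting response of stochastic gradient descent at singular minima. It assumes that the candidate's gradient lies in the range of the Hessian, and that the distance to the limit is integrable in time along gradient flow. These assumptions exclude both the leading term studied here and the slow convergence that modifies it.

Our proofs borrow several ideas.

- The coordinates in Appendix B are those of the Morse lemma with parameters, used for GD by Davis et al. (2024).
- Rescaling near a degenerate critical point is classical (Kurdyka et al., 2000). Achour et al. (2025) use it to prove saddle avoidance.
- Convex functions with spiralling gradient trajectories were constructed by Daniilidis et al. (2010) and Bolte and Pauwels (2022).
- Theorem 3 uses a recent non-oscillation theorem (arXiv:2612.21513).
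- The margin argument in Appendix E.1 follows Lyu and Li (2020) and Cai et al. (2025).

## 2 Duality at degenerate minima

### 2.1 Gradient descent

Call a local minimum $\theta_*$ of $f$ *$d$-flat* if $f(\theta)-f(\theta_*)=O(\|\theta-\theta_*\|^d)$ along some $C^1$ submanifold through $\theta_*$ of dimension $\dim\ker\nabla^2f(\theta_*)$. **Every local minimum of a $C^4$ function is $4$-flat** (Appendix B.1). Thus the case $d=4$ below makes no geometric assumption on the minimum.

We will use the stability condition
$$
\liminf_{k\to\infty}\;hk\,\lambda_{\min}(A_k)>-1. \tag{4}
$$
It always holds for convex $f$. Part (c) shows that it holds almost always without convexity.

**Theorem 1.** *Fix an integer $d\ge4$ and put $\alpha=1/(d-2)$. Assume that $f$ has locally Hölder continuous derivatives of order $d$. Let $\Theta$ be the set of initializations from which GD converges to a $d$-flat local minimum $\theta_\infty$, with $h\|Q\|<2$ and $\|\theta_k-\theta_\infty\|=O(k^{-\alpha})$.*

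*(a) Let $\theta_0\in\Theta$ satisfy (4). Then $K:=\lim_k(I+hkA_k)^{-1}$ exists and is positive semidefinite with range $\ker Q$. Moreover,*
$$
\lim_{L\to\infty}\frac{S_i^{\rm lin}(L)}{L}=\lim_{L\to\infty}\frac{\Upsilon_i^{\rm lin}(L)}{Lm_{\rm val}}=\frac\eta2\langle r_\infty,Kg_\infty\rangle. \tag{5}
$$

*(b) Under the same assumptions, $\Upsilon_i(\varepsilon_L,L)/(\varepsilon_LLm_{\rm val})$ has the same limit whenever $0<\varepsilon_L=o(L^{-1-\alpha})$.*

*(c) Condition (4) holds for Lebesgue-almost every $\theta_0\in\Theta$, provided $\det(I-h\nabla^2f)\neq0$ almost everywhere. This proviso excludes at most countably many values of $h$.*

*(d) If $\theta_0\in\Theta$ and $\|\theta_k-\theta_\infty\|=o(k^{-\alpha})$, then (4) holds and $K=P$. For every other trajectory covered by (a), $K$ has the eigenvalue $1/(2+\alpha)$.*

When $Q\succ0$ we have $K=0$, and Theorem 2 of Jain et al. gives the term of order one. Whenever $Q$ is singular, $K\neq0$, and (5) gives the leading term for generic gradients. Part (d) contains their projector formula for least squares and determines exactly which of these trajectories obey it. For example, $f(\theta)=\theta^4/4$ has $P=1$ but $K=2/5$. Part (b) applies to the score that the algorithm actually computes, without strong convexity.

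The rate $O(k^{-1/2})$ follows from the local inequality $\|\nabla f\|\ge c|f-f(\theta_\infty)|^{3/4}$ (Frankel et al., 2015). Theorem 1 therefore covers the Polyak–Łojasiewicz condition and convex losses with quartic growth. It also allows sets of minimizers that are not manifolds.

The null set in (c) cannot be removed. Take $f=x^4/4-2x^2y^2+5y^4$ and start at $(x_0,0)$, with $x_0\ne0$ small. Then $hk\lambda_{\min}(A_k)\to-2$, and for $g_k\equiv r_k\equiv(0,1)$ the scores grow as $L^{2+o(1)}$.

### 2.2 Optimality of the assumptions

Convexity alone does not imply duality.

**Theorem 2.** *Let $s\ge4$ and $h>0$. There exist a strictly convex $f:\mathbb R^2\to[0,\infty)$ and a nonempty open set of initializations with the following properties.*

*The function $f$ is smooth off the origin, $\|D^jf(\theta)\|\le C_j\|\theta\|^{s-j}$ for all $j\ge0$, and $\|\theta_k\|\asymp k^{-1/(s-2)}$. If $g_\infty=(1,0)$ and $r_\infty=(0,1)$, then*
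$$
\frac{2S_i^{\rm lin}(L)}{\eta L}=c_0+\chi_L+o(1),\qquad
\frac{2\Upsilon_i^{\rm lin}(L)}{\eta Lm_{\rm val}}=-c_0+\chi_L+o(1),
$$
*where $\chi_L=c_1\sin(c_2\log L+c_3)$ and $c_0,c_2\ne0$.*

Along a sequence of horizons with $\chi_L\to0$, the ratio of the normalized scores tends to $-1$. At those horizons ToV ranks two candidates with opposite gradients in the wrong order.

For $s>d$, this example satisfies every assumption of Theorem 1(a) except the rate. Letting $s\downarrow d$ shows that $\alpha$ cannot be replaced by any smaller exponent. For $s=d$ the rate condition holds, so the smoothness assumption cannot be weakened to Lipschitz derivatives of order $d-1$.

### 2.3 Analytic losses

The example of Theorem 2 is not analytic. For analytic losses we can drop both flatness and the rate condition, in the small-step limit $h\to0$, $hL\to t$.

In this limit $\dot\theta=-\nabla f(\theta)$. The responses solve $\dot u=-Au+g$ and $\dot w=-Aw+r$, with $u(0)=w(0)=0$. The scores $S_i^{\rm lin}$ and $\Upsilon_i^{\rm lin}/m_{\rm val}$ become
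$$
S_i^{\rm flow}(t)=\frac1{mt}\int_0^t\langle r,u\rangle,\qquad \Upsilon_i^{\rm flow}(t)=\frac1{mt}\int_0^t\langle g,w\rangle .
$$

**Theorem 3.** *Let $f$ be real analytic. Assume that $\theta(t)$ is bounded and that $\liminf_{t\to\infty}t\lambda_{\min}(A(t))>-1$. Then $\theta(t)$ converges, $K:=\lim_t(I+tA(t))^{-1}$ exists, and*
$$
\lim_{t\to\infty}\frac{S_i^{\rm flow}(t)}t=\lim_{t\to\infty}\frac{\Upsilon_i^{\rm flow}(t)}t=\frac1{2m}\langle r_\infty,Kg_\infty\rangle .
$$

In particular, this holds from every initialization for every convex analytic loss that attains its minimum.

## 3 Duality for deep networks with log-loss

Once a classifier separates the base set, the log-loss drives its weights to infinity, and none of the preceding theorems applies. Let
$$
\ell(\theta;\mathbf z)=\log\sum_c e^{F_c(\theta;\mathbf z)}-F_y(\theta;\mathbf z),
$$
where $y$ is the label of $\mathbf z$. We assume that the logits are $C^2$. We also assume that, for some $D\ge1$, all examples and all $\|\theta\|\ge1$,
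$$
\|\nabla F_c\|\le C\|\theta\|^{D-1},\qquad \|\nabla^2F_c\|\le C\|\theta\|^{2D-3},\qquad |\langle\nabla F_c,\theta\rangle-DF_c|\le C\|\theta\|^{D-1}. \tag{6}
$$
These bounds hold for linear models, with $D=1$. They also hold for fully connected networks of depth $D$ and any width, with biases and GELU, SiLU or softplus activations (Appendix E.5).

A sequence $\epsilon_k$ is said to be $o_*(1)$ if it is bounded and $\sum_{k\le n}\|\epsilon_k\|/k=o(\log n)$. Such a sequence tends to zero outside a set of integers of logarithmic density zero.

**Theorem 4.** *Assume (6). For all $\gamma,\eta>0$ there is $R_0$ such that the following holds. Suppose that at one iterate $\|\theta_k\|\ge R_0$, and $F_y-F_c\ge\gamma\|\theta_k\|^D$ for every base example and every $c\ne y$. Then $\|\theta_L\|\to\infty$, and each of*
$$
\frac{S_i^{\rm lin}(L)}L\quad\text{and}\quad\frac{\Upsilon_i^{\rm lin}(L)}{Lm_{\rm val}}
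$$
*equals*
$$
\frac\eta2\big\langle r_L,(I+hLA_L)^{-1}g_L\big\rangle+\kappa_L^2\,o_*(1),\qquad \kappa_L:=\|\theta_L\|^{D-1}.
$$
*If the normalized features $\nabla F_c(\theta_k;\mathbf z)/\kappa_k$ converge for all examples, as they do for linear models, then $o_*(1)$ can be replaced by $o(1)$.*

No lazy-training assumption is made, and in the first statement the features need not converge.

The error is measured on the natural scale. The proof shows that the eigenvalues of $(I+hLA_L)^{-1}$ eventually lie between two positive constants. Also, (6) gives $\langle\nabla\ell,\theta\rangle=D\ell+O(\|\theta\|^{D-1})$. Hence $\|g_L\|\|r_L\|\asymp\kappa_L^2$ whenever the candidate and at least one validation example are misclassified with margin of order $\|\theta_L\|^D$.

## A An auxiliary lemma

In the appendices, $c$ and $C$ denote positive constants that do not depend on $k$. Other new notation is local to each appendix.

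**Lemma 1.** *Fix a norm, and let the matrices $H_k$ have operator norm at most $1+b/k$ for large $k$, where $b<1$. Let $\kappa_k>0$ satisfy $\kappa_{k+1}/\kappa_k=1+o(1/k)$. If $y_{k+1}=H_ky_k+\kappa_k\epsilon_k$ with $\epsilon_k=o(1)$, then $y_k/(k\kappa_k)=o(1)$. The same holds with $o_*$ in place of $o$ in this last sentence.*

*Proof.* Put $\delta_k=\|y_k\|/(k\kappa_k)$ and $c=(1-b)/2$. For $k\ge k_0$ with $k_0$ large,
$$
\delta_{k+1}\le(1-c/k)\delta_k+2\|\epsilon_k\|/k. \tag{7}
$$
Since $\sum1/k$ diverges, $\limsup\delta_k\le(2/c)\limsup\|\epsilon_k\|$. Summing (7) gives $c\sum_{k_0}^n\delta_k/k\le\delta_{k_0}+2\sum_{k_0}^n\|\epsilon_k\|/k$. These two bounds imply both claims. ∎

## B Proof of Theorem 1

### B.1 Coordinates

Translate so that $\theta_\infty=0$. Write $\theta=(x,y)\in X\oplus Y$, where $X=\ker Q$ and $Y=X^\perp$. If either space is trivial, omit the corresponding variable. Let $\beta\in(0,1]$ be the Hölder exponent, and fix $\lambda$ with $\|(I-hQ)|_Y\|<\lambda<1$.

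By the implicit function theorem, the solutions of $\nabla_yf=0$ near the origin form a graph $y=\varphi(x)$. Here $\varphi\in C^{d-1,\beta}$, $\varphi(0)=0$ and $D\varphi(0)=0$. The reduced function $\tilde f(x):=f(x,\varphi(x))$ is the minimum of $f(x,y)$ over small $y$. Since $\nabla\tilde f(x)=\nabla_xf(x,\varphi(x))$, we have $\tilde f\in C^{d,\beta}$. Its Hessian is the Schur complement
$$
\Sigma=f_{xx}-f_{xy}f_{yy}^{-1}f_{yx},
$$
evaluated on the graph.

Let $\theta'=(x',\varphi(x'))$ be a local minimum near $0$ whose Hessian has kernel of dimension $\dim X$. We claim that
$$
\theta'\text{ is $d$-flat}\iff D^j\tilde f(x')=0\ \text{ for }1\le j<d. \tag{8}
$$
For "$\Leftarrow$", use the graph of $\varphi$ as the submanifold. For "$\Rightarrow$", the given submanifold must be tangent to $\ker\nabla^2f(\theta')$, which meets $Y$ trivially. It is therefore locally a $C^1$ graph over $X$, and this gives $0\le\tilde f(x)-\tilde f(x')\le C\|x-x'\|^d$.

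Note that $\nabla^2\tilde f(0)=0$, so local minimality forces $D^3\tilde f(0)=0$. This proves that every local minimum is $4$-flat, and uses only $f\in C^4$.

Let $q$ be the Taylor term of degree $d$ of $\tilde f$ at $0$. By (8),
$$
\nabla\tilde f=\nabla q+O(\|x\|^{d-1+\beta}),\qquad\nabla^2\tilde f=\nabla^2q+O(\|x\|^{d-2+\beta}).
$$
We use the chart $\Psi(\theta)=(x,e)$, where $e=y-\varphi(x)$, so that $D\Psi(0)=I$. In this chart GD is the map $\tilde T$ given by
$$
x^+=x-h\nabla_xf,\qquad e^+=e-h\nabla_yf+\varphi(x)-\varphi(x^+). \tag{9}
$$
Viewed as functions of $(x,e)$, the gradients $\nabla_xf$ and $\nabla_yf$ are $C^2$. At $e=0$ they equal $\nabla\tilde f(x)$ and $0$. Their $e$-derivatives at the origin are $0$ and $Q|_Y$.

### B.2 Convergence of the rescaled iterates

Put $\rho_k=(hk)^{-\alpha}$, so that $h\rho_k^{d-2}=1/k$. By assumption $x_k$ and $e_k$ are $O(\rho_k)$. For large $k$, Eq. (9) gives
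$$
x_{k+1}-x_k=-h\nabla\tilde f(x_k)+O(\rho_k\|e_k\|),\qquad\|e_{k+1}\|\le\lambda\|e_k\|+C\rho_k^2/k .
$$
Hence $e_k=O(\rho_k^2/k)$ and $\nabla f(\theta_k)=O(\rho_k/k)$. The bounded sequence $\xi_k=x_k/\rho_k$ thus satisfies
$$
\xi_{k+1}=\xi_k-\frac1k\big(\nabla E(\xi_k)+O(s_k)\big),\qquad E(\xi):=q(\xi)-\frac\alpha2\|\xi\|^2,\qquad s_k:=k^{-\alpha\beta}.
$$

We now apply the usual Łojasiewicz argument. Let $n_k=\|\nabla E(\xi_k)\|$. For large $k$, Taylor expansion gives
$$
E(\xi_{k+1})\le E(\xi_k)-\frac{n_k^2}{2k}+\frac{Cs_k^2}k .
$$
Also $s_k^2-s_{k+1}^2\ge cs_k^2/k$. For $C'$ large, $V_k:=E(\xi_k)+C's_k^2$ therefore satisfies
$$
V_k-V_{k+1}\ge c(n_k+s_k)^2/k .
$$
Let $V_\infty$ be its limit. The Łojasiewicz inequality for the polynomial $E$, on a compact ball and near the level $V_\infty$, gives $\nu\in[1/2,1)$ with $|E(\xi_k)-V_\infty|^\nu\le Cn_k$ for large $k$. Thus $(V_k-V_\infty)^\nu\le C(n_k+s_k)$. By concavity,
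$$
(V_k-V_\infty)^{1-\nu}-(V_{k+1}-V_\infty)^{1-\nu}\ge c(n_k+s_k)/k .
$$
So $\sum(n_k+s_k)/k<\infty$. It follows that $\xi_k$ has finite length and converges to a critical point $\xi_*$ of $E$. In particular $\theta_k/\rho_k\to\xi_*$.

Define $B=\nabla^2q(\xi_*)$, a symmetric operator on $X$.

### B.3 Proof of parts (a) and (d)

The function $\Sigma$ is Lipschitz and $ke_k\to0$, so $hk\Sigma(\theta_k)\to B$. Since $f_{xy}(\theta_k)\to0$, the Schur complement of $hkA_k+tI$ tends to $B+tI$ for every fixed real $t$. Consequently
$$
hk\lambda_{\min}(A_k)\to\lambda_{\min}(B),
$$
where the right side is $+\infty$ if $X=\{0\}$. Condition (4) is thus equivalent to $B\succ-I$. In that case block inversion gives $K=(I+B)^{-1}P$.

If $\xi_*=0$, then $B=0$. Otherwise Euler's identity gives $B\xi_*=(d-1)\nabla q(\xi_*)=(1+\alpha)\xi_*$. This proves (d).

For $\tau\in[0,1]$ and fixed $C_0$, consider the convex set
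$$
\mathcal B_k(\tau)=\{(x,e):\ \|x-x_k\|\le\tau\rho_k,\ \|e\|\le C_0\rho_k/k\}.
$$
Uniformly on this set,
$$
D\tilde T=\begin{pmatrix}I-k^{-1}\big(B+O(\tau)+o(1)\big)&o(1)\\ o(1/k)&(I-hQ)|_Y+o(1)\end{pmatrix}. \tag{10}
$$
Indeed, (9) gives $\partial_xx^+=I-h\nabla^2\tilde f(x)+O(\|e\|)$ and $x^+-x=O(\rho_k/k)$. Therefore
$$
\partial_xe^+=O(\|e\|)+D\varphi(x)-D\varphi(x^+)\,\partial_xx^+=O(\rho_k/k).
$$
The second column of (10) follows from continuity at the origin.

Assume (4), and give pairs $(a,z)\in X\oplus Y$ the norm $\|a\|+\|z\|$. There is $b\in[0,1)$ such that matrices $H_k$ of the form (10) with $\tau=o(1)$ have norm at most $1+b/k$ for large $k$.

By (1), the sequence $v_k=D\Psi(\theta_k)u_k$ satisfies
$$
v_{k+1}=H_kv_k+g_\infty+o(1),\qquad H_k=D\tilde T(\Psi(\theta_k)).
$$
By (10), so does $\bar v_k=(kKg_\infty,(hQ)^\dagger g_\infty)$. Lemma 1, applied to $v_k-\bar v_k$, gives $u_k/k\to Kg_\infty$. The same argument gives $w_k/k\to Kr_\infty$. Substituting in (2) and using $K=K^{\mathsf T}$ proves (a).

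The second row of (10) also shows that the $Y$-component of $D\Psi(\theta_k)w_k$ is bounded.

### B.4 Proof of part (b)

Put $\omega_L=\varepsilon_L\eta m_{\rm val}$ and
$$
(a_k,z_k)=\big(\Psi(\theta_k)-\Psi(\theta'_k)\big)/\omega_L .
$$
For each fixed large $k$, this tends to $D\Psi(\theta_k)w_k$ as $L\to\infty$. We can therefore choose $C_1$ large, then $k_0$ large, and then $L$ large, so that
$$
\|a_k\|\le C_1k,\qquad\|z_k\|\le C_1 \tag{11}
$$
holds at $k=k_0$.

Let $\tau_k=\sup_{L\ge k}\omega_LL/\rho_L$, which tends to zero by assumption. If (11) holds at some $k\in[k_0,L]$, then both iterates lie in $\mathcal B_k(C_1\tau_k)$, with $C_0=1$. Integrating (10) along the segment between them gives
$$
(a_{k+1},z_{k+1})=H_k(a_k,z_k)+r_\infty+o(1).
$$
Here $H_k$ has the form (10) with $\tau=C_1\tau_k$, and all error terms are uniform in $L\ge k$. Hence
$$
\|a_{k+1}\|\le C_1(k+b)+\|r_\infty\|+o(1),\qquad\|z_{k+1}\|\le\lambda C_1+\|r_\infty\|+o(1).
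$$
For $C_1$ and $k_0$ large, (11) thus propagates up to $k=L$.

We compare with $(kKr_\infty,(hQ)^\dagger r_\infty)$ as in B.3. Inequality (7) bounds $\|(a_k,z_k)/k-Kr_\infty\|$ by a null sequence that does not depend on $L$. Therefore
$$
\ell(\theta_k;\mathbf x_i)-\ell(\theta'_k;\mathbf x_i)=\omega_Lk\big(\langle g_\infty,Kr_\infty\rangle+o(1)\big),
$$
uniformly in large $L\ge k$. The terms with $k<k_0$ are $O(\omega_L)$. Summing proves (b).

### B.5 Proof of part (c)

Each $\theta$ belongs to the closed set $\{\det(I-h\nabla^2f)=0\}$ for at most $p$ values of $h$. So only countably many of these sets have positive measure. When the set is null, $T$ is a local diffeomorphism off a closed null set, and preimages of null sets are null. For almost every $\theta_0$, all the matrices $DT(\theta_k)$ are then invertible.

Let $\mathcal N\subset\Theta$ be the set on which $B$ has a negative eigenvalue. It suffices to show that $\mathcal N$ is null. The local minima of $f$ form an $F_\sigma$ set, so by (8) the $d$-flat ones form a Borel set. Hence $\mathcal N$ is Borel.

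Suppose that $\mathcal N$ has positive measure. By the theorems of Lusin and Egorov, it contains a compact set $\mathcal E$ of positive measure on which:

- $\dim\ker Q$ is constant, and every $DT(\theta_k)$ is invertible;
- $\theta_\infty$ and $\xi_*\in\mathbb R^p$ depend continuously on $\theta_0$;
- $(\theta_k-\theta_\infty)/\rho_k\to\xi_*$ uniformly;
- $\|\nabla f(\theta_k)\|\le C\rho_k/k$ with a uniform constant.

Fix a density point $\theta_0\in\mathcal E$, and use the chart at its limit. In this subsection $\theta'_k$ denotes GD started from a nearby point $\theta_0'\in\mathcal E$. For $k\ge k_0$ it lies in the chart, and
$$
\|e'_k\|\le C\|\nabla f(\theta'_k)\|\le C_0\rho_k/k .
$$
Put $(a_k,z_k)=\Psi(\theta'_k)-\Psi(\theta_k)$.

Let $-\mu<0$ be the least eigenvalue of $B$, and let $\Pi$ be its eigenprojector. Choose $\sigma\in(0,\mu]$ so that all other eigenvalues are at least $-\mu+\sigma$. Define the cones
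$$
\mathcal C_k=\{(a,z):\ \|a-\Pi a\|\le\|\Pi a\|,\ \|z\|\le\|\Pi a\|/k\}.
$$
Fix $\tau$ small and $k_0$ large. If $(a_k,z_k)\in\mathcal C_k$ and $\|a_k\|\le\tau\rho_k$, then integrating (10) gives
$$
\|a_{k+1}-(I-B/k)a_k\|\le\frac\sigma{2k}\|\Pi a_k\|,\qquad\|z_{k+1}\|\le\frac{\|\Pi a_k\|}{k+1}.
$$
Consequently
$$
\|\Pi a_{k+1}\|\ge\Big(1+\frac{\mu-\sigma/2}k\Big)\|\Pi a_k\|\ge\|a_{k+1}-\Pi a_{k+1}\|.
$$
So the difference stays in the cone, and $\|\Pi a_k\|$ does not decrease.

The cone $\mathcal C_{k_0}$ has nonempty interior, and $\Psi\circ T^{k_0}$ is a local diffeomorphism at the density point $\theta_0$. Hence there is a sequence $\theta'_0\to\theta_0$ in $\mathcal E$ with $(a_{k_0},z_{k_0})\in\mathcal C_{k_0}\setminus\{0\}$. For each of its terms, let $n\ge k_0$ be the first index with $\|a_n\|>\tau\rho_n$. This index is finite because $\rho_k\to0$. By continuity, $n\to\infty$ along the sequence. The cone condition at time $n$ gives
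$$
\|\Pi a_n\|\ge\|a_n\|/\sqrt2. \tag{12}
$$

On the other hand, the properties of $\mathcal E$ give $a_n=x'_\infty+o(\rho_n)$ along the sequence, where $x'_\infty=P\theta'_\infty\to0$. By (8), $D^{d-1}\tilde f$ vanishes at both $0$ and $x'_\infty$. Hence
$$
D^dq[x'_\infty,\cdot,\dots,\cdot]=o(\|x'_\infty\|).
$$
Inserting $d-2$ copies of $\xi_*$ gives $Bx'_\infty=o(\|x'_\infty\|)$, and so $\Pi x'_\infty=o(\|x'_\infty\|)$. Since $\rho_n<\|a_n\|/\tau$, we obtain $\Pi a_n=o(\|a_n\|)$. This contradicts (12). ∎

## C Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$ and put $\alpha=1/(s-2)$. Define $f(0)=0$ and
$$
f_0(x,y)=\frac1s(x^2+2y^2)^{s/2},\qquad f(\theta)=f_0\big(|\theta|^{-\mathrm i\omega}\theta\big).
$$
For $t>0$ we have $f(t^{1+\mathrm i\omega}\theta)=t^sf(\theta)$. This implies the stated derivative bounds. With $O$ the rotation $t^{\mathrm i\omega}$, it also gives
$$
\nabla f(tO\theta)=t^{s-1}O\nabla f(\theta),\qquad\nabla^2f(tO\theta)=t^{s-2}O\nabla^2f(\theta)O^{-1}. \tag{13}
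$$
For $\omega=0$, and hence for small $\omega$, the Hessian is positive definite on the unit circle. By (13) it is then positive definite off the origin, so $f$ is strictly convex.

**The trajectory.** Let $V(\zeta)=\alpha(1+\mathrm i\omega)\zeta-\nabla f(\zeta)$. For $\omega=0$ this field vanishes at $\zeta_*=(\alpha^\alpha,0)$, where
$$
B:=\nabla^2f(\zeta_*)=\operatorname{diag}(1+\alpha,2\alpha),\qquad DV=\operatorname{diag}(-1,-\alpha).
$$
By the implicit function theorem, we can fix a small $\omega\ne0$ and a zero $\zeta_*\neq0$ of $V$ with two properties. First, $B$ is not a multiple of $I$. Second, the symmetric part $\alpha I-B$ of $DV(\zeta_*)$ is negative definite.

Put $n=k+k_0$ and write $\theta_k=(hn)^{-\alpha(1+\mathrm i\omega)}\zeta_k$. By (13),
$$
\zeta_{k+1}=(1+1/n)^{\alpha(1+\mathrm i\omega)}\big(\zeta_k-\nabla f(\zeta_k)/n\big)=\zeta_k+V(\zeta_k)/n+O(n^{-2}).
$$
On a small disc about $\zeta_*$, this gives $|\zeta_{k+1}-\zeta_*|\le(1-c/n)|\zeta_k-\zeta_*|+Cn^{-2}$. For $k_0$ large the disc is invariant, and $\zeta_k\to\zeta_*$ from every point of it. This provides the open set of initializations and the rate. Moreover,
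$$
hnA_k=O_kBO_k^{-1}+o(1),\qquad O_k:=(hn)^{-\mathrm i\nu},\qquad\nu:=\alpha\omega .
$$

**The responses.** Write $(I+B)z=\lambda z+\mu\bar z$, where $\lambda$ is real and $\lambda>|\mu|>0$. Set
$$
a=\Big(\lambda-\frac{|\mu|^2}{\lambda+2\mathrm i\nu}\Big)^{-1},\qquad b=-\frac{\mu\bar a}{\lambda-2\mathrm i\nu}.
$$
Then $\operatorname{Im}a\ne0$. For $g\in\mathbb C$, the sequence $v_k=n(ag+bO_k^2\bar g)$ satisfies
$$
\begin{aligned}
v_{k+1}-(I-hA_k)v_k&=(\lambda a+\mu\bar b)g+\big((\lambda-2\mathrm i\nu)b+\mu\bar a\big)O_k^2\bar g+o(1)\\
&=g+o(1).
\end{aligned}
$$
For large $k$ we have $\|I-hA_k\|\le1$. Lemma 1, used with $g=1$ and with $g=\mathrm i$, yields
$$
\frac{\langle r_k,u_k\rangle}k=\operatorname{Im}a+\operatorname{Im}(bO_k^2)+o(1),\qquad
\frac{\langle g_k,w_k\rangle}k=-\operatorname{Im}a+\operatorname{Im}(bO_k^2)+o(1).
$$
Summing in (2) proves the theorem, with $c_0=\operatorname{Im}a$ and $\chi_L=\operatorname{Im}\big[b(hL)^{-2\mathrm i\nu}/(1-\mathrm i\nu)\big]$. ∎

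## D Proof of Theorem 3

By Łojasiewicz's theorem, bounded gradient trajectories of analytic functions converge. We also use the following result of arXiv:2612.21513.

> *Let $\gamma$ be a nonconstant gradient trajectory of a real analytic function, with $\gamma(t)\to\gamma_\infty$ as $t\to\infty$. For every real analytic germ $G$ at $\gamma_\infty$, the sign of $G(\gamma(t))$, in $\{-1,0,1\}$, is constant for large $t$.*

Put $\sigma=1/t$. Then $\gamma=(\theta,\sigma)$ is a nonconstant trajectory of the gradient flow of $f(\theta)+\sigma^3/3$.

Choose $b\in[0,1)$ and $t_0$ so that $tA(t)\succeq-bI$ for $t\ge t_0$. For such $t$, the matrix
$$
R(t):=(I+tA(t))^{-1}=\sigma\big(\sigma I+\nabla^2f(\theta)\big)^{-1}
$$
has norm at most $1/(1-b)$. By Cramer's rule, the time derivative of each entry has the form
$$
G(\gamma(t))\big/\det\big(\sigma I+\nabla^2f(\theta)\big)^2,
$$
with $G$ analytic. Each entry is therefore eventually monotone. Hence $R(t)$ has a limit $K$, and $\int_{t_0}^\infty\|\dot R\|<\infty$.

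The difference $y=u-tRg_\infty$ solves $\dot y=-Ay+(g-g_\infty)-t\dot Rg_\infty$. By Grönwall's inequality,
$$
\frac{\|y(t)\|}t\le Ct^{b-1}+\int_{t_0}^t\Big(\frac st\Big)^{1-b}\Big(\frac{\|g(s)-g_\infty\|}s+\|\dot R(s)\|\,\|g_\infty\|\Big)ds .
$$
The first part of the integral tends to zero because $g(s)\to g_\infty$. The second does so by dominated convergence. Thus $u(t)/t\to Kg_\infty$, and likewise $w(t)/t\to Kr_\infty$. Integrating and using the symmetry of $K$ completes the proof. ∎

## E Proof of Theorem 4

Index the pairs (base example, wrong class) by $a$, and let $q_a=F_y-F_c$ be the corresponding margin. Write $\rho=\|\theta\|$, $\kappa=\rho^{D-1}$ and $Z=mf$. When all margins are large, $Z=(1+O(Z))\sum_ae^{-q_a}$. Differentiating the log-loss and using (6) gives
$$
\nabla Z=-\sum_a(1+O(Z))e^{-q_a}\nabla q_a,\qquad
\nabla^2Z=\sum_ae^{-q_a}\nabla q_a\nabla q_a^{\mathsf T}+O\big(Z\kappa^2(Z+1/\rho)\big). \tag{14}
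$$

### E.1 Persistence of the margin

Let $\Phi=-\log Z$, and consider the region $\{\rho\ge R_0/2,\ \Phi\ge\gamma\rho^D/4\}$, with $R_0$ large. There $\Phi=\min_aq_a+O(1)$. By (6) and (14), there is $C_2$, independent of $R_0$, such that
$$
\partial_\rho\Phi:=\langle\nabla\Phi,\theta\rangle/\rho\ge(D\Phi-C_2\kappa)/\rho\ge c\kappa .
$$
Define $\Gamma=\Phi/\rho^D-(C_2+1)/\rho$. Using $\|\nabla\Phi\|\ge\partial_\rho\Phi$, we get
$$
\rho^D\langle\nabla\Gamma,\nabla\Phi\rangle=\|\nabla\Phi\|^2-\partial_\rho\Phi\cdot\frac{D\Phi-(C_2+1)\kappa}\rho\ge\frac{c\kappa^2}\rho .
$$
The GD step is $\eta Z\nabla\Phi$. In the region, $Z\le e^{-\gamma\rho^D/4}$, while $\nabla\Phi$ and $\nabla^2\Gamma$ are bounded by powers of $\rho$.

Hence, for $R_0$ large, a step from a point with $\rho\ge R_0$ and $\Gamma\ge\gamma/2$ stays in the region. It increases $\Gamma$, because the first-order gain is at least $c\eta Z\rho^{-C}$ and the remainder is $O(\eta^2Z^2\rho^C)$. It also increases $\rho$ by at least $c\eta Z$.

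The iterate in the hypothesis is such a point, so $\Gamma\ge\gamma/2$ from then on. Since $Z$ is bounded below on bounded sets, $\rho_k\to\infty$.

### E.2 The rescaled dynamics

Let $\Delta$ denote the forward difference in $k$. At $\theta_k$, put
$$
\psi_a=\nabla q_a/\kappa_k,\qquad\mu_a=\eta k\kappa_k^2e^{-q_a},\qquad v=\sum_a\mu_a\psi_a,\qquad\epsilon_k=\frac1k\sum_a\mu_a .
$$
By E.1, $\epsilon_k\to0$. By (6), the vectors $\psi_a$ are bounded, and $\langle\psi_a,\theta_k/\rho_k\rangle\ge c$ for large $k$. Thus $\|v\|\asymp k\epsilon_k$.

By (14), $\kappa_k\Delta\theta=v/k+o(\epsilon_k)$. For every logit of every example, (6) then gives
$$
\Delta F_c=\frac1k\langle\nabla F_c/\kappa,v\rangle+o(\epsilon_k),\qquad\Delta(\nabla F_c/\kappa)=o(\epsilon_k),\qquad\Delta\kappa/\kappa=o(\epsilon_k). \tag{15}
$$
It follows that $\Delta\epsilon=-\|v\|^2/k^2+o(\epsilon_k^2)$. Hence $\Delta(1/\epsilon)\asymp1$, and $\epsilon_k\asymp1/k$. In particular, the $\mu_a$ are bounded.

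With $t_a=1-\langle\psi_a,v\rangle$, Eqs. (14) and (15) now yield
$$
k\Delta\mu_a=\mu_at_a+o(1),\qquad hkA_k=B_k+o(1),\qquad B_k:=\sum_a\mu_a\psi_a\psi_a^{\mathsf T}\succeq0 .
$$
The bounded quantity $E_k=\|v\|^2/2-\sum_a\mu_a$ therefore satisfies
$$
k\Delta E=-G_k+o(1),\qquad G_k:=\sum_a\mu_at_a^2\ge0. \tag{16}
$$
Dividing by $k$ and summing shows that $G_k=o_*(1)$. By Cauchy–Schwarz, $\sqrt{G_k}=o_*(1)$ as well. Since $|\mu_at_a|\le C\sqrt{G_k}$, the sequences $k\Delta\mu_a$, $k\Delta v$ and $k\Delta B$ are all $o_*(1)$.

Now fix the candidate or a validation example. Let $\pi_k$ be its softmax vector, and let $N_k$ be the matrix with rows $\nabla F_c/\kappa_k$. Put
$$
V_k=N_kv,\qquad\Sigma_k=\operatorname{diag}(\pi_k)-\pi_k\pi_k^{\mathsf T},
$$
so that $0\preceq\Sigma_k\preceq I$. By (15),
$$
k\Delta\pi=\Sigma_kV_k+o(1),\qquad k\Delta\langle\pi,V\rangle=\langle V_k,\Sigma_kV_k\rangle+o_*(1).
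$$
Since $\langle\pi_k,V_k\rangle$ is bounded, dividing by $k$ and summing gives $\langle V_k,\Sigma_kV_k\rangle=o_*(1)$. Because $\|\Sigma_kV_k\|^2\le\langle V_k,\Sigma_kV_k\rangle$, we conclude that $k\Delta\pi=o_*(1)$.

The loss gradient of this example is $\kappa_kN_k^{\mathsf T}(\pi_k-e_y)$, where $e_y$ is the indicator vector of its label. Hence $g_k/\kappa_k$ and $r_k/\kappa_k$ are bounded, and their increments are $o_*(1)/k$.

### E.3 The scores

Let $K_k=(I+B_k)^{-1}$ and $\bar u_k=kK_kg_k$. By E.2,
$$
\bar u_{k+1}-(I-hA_k)\bar u_k=(I+B_k)K_kg_k+\kappa_ko_*(1)=g_k+\kappa_ko_*(1).
$$
Also $\|I-hA_k\|\le1+o(1/k)$. Lemma 1 gives $u_k/k=K_kg_k+\kappa_ko_*(1)$. Likewise $w_k/k=K_kr_k+\kappa_ko_*(1)$.

Put $J_k=\langle r_k,K_kg_k\rangle$. Let $s_k$ be either $S_i^{\rm lin}(k)/\eta$ or $\Upsilon_i^{\rm lin}(k)/(\eta m_{\rm val})$. By (2) and the symmetry of $K_k$, in both cases
$$
s_{k+1}=\frac k{k+1}s_k+J_k+\kappa_k^2o_*(1).
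$$
Since $k\Delta J=\kappa_k^2o_*(1)$, the sequence $kJ_k/2$ satisfies the same relation. Lemma 1, with weights $\kappa_k^2$, gives $s_k/k=J_k/2+\kappa_k^2o_*(1)$. As $K_k=(I+hkA_k)^{-1}+o(1)$, this is the first claim.

### E.4 Convergent features

Suppose that the normalized features converge, with $\psi_a\to\psi_a^\infty$. Consider a limit point $(\mu,v)$ along a subsequence on which $G_k\to0$, and let $\mathcal I$ be the support of $\mu$. Then
$$
v\in\operatorname{span}\{\psi_a^\infty:a\in\mathcal I\},\qquad\langle\psi_a^\infty,v\rangle=1\quad(a\in\mathcal I).
$$
So $\mathcal I$ determines $v$, and also $E=-\|v\|^2/2$. Only finitely many such values of $v$ and $E$ can occur.

Take a compact interval that avoids these values of $E$. For large $k$, whenever $E_k$ lies in it we have $G_k\ge c$, and hence $\Delta E<0$ by (16). Since $\Delta E\to0$, the sequence $E_k$ eventually cannot cross this interval upwards. Therefore $E_k$ converges.

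Now (16) gives $\sum_{j=k}^{2k}G_j/j\to0$. Together with $\Delta G=O(1/k)$, this implies $G_k\to0$. The bounded sequence $v$ then has finitely many limit points and vanishing increments, so it converges.

Thus $V_k$ has a limit $V$, and (15) gives $F_c(\theta_k)=(V_c+o(1))\log k$. So $\pi_k$ concentrates on the classes that maximize $V_c$, and $\Sigma_kV_k\to0$. Every $o_*(1)$ in E.2 and E.3 is therefore $o(1)$. ∎

### E.5 Networks satisfying (6)

Let $z^1=W_1\mathbf x+b_1$, $z^{l+1}=W_{l+1}\sigma(z^l)+b_{l+1}$ and $F=z^D$. Assume that $\sigma$ is $C^2$, and that $\sigma'$, $\sigma''$ and $t\sigma'(t)-\sigma(t)$ are bounded. GELU, SiLU and softplus have these properties.

For $\rho\ge1$, induction gives $z^l=O(\rho^l)$ and $\nabla z^l=O(\rho^{l-1})$. Next, $\nabla^2z^1=0$ and
$$
\|\nabla^2z^{l+1}\|\le C\|\nabla z^l\|+C\rho\big(\|\nabla z^l\|^2+\|\nabla^2z^l\|\big),
$$
so $\nabla^2z^l=O(\rho^{2l-3})$.

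Finally, let $\mathcal D=\langle\theta,\nabla\rangle$, so that $\mathcal Dz^1=z^1$. If $\mathcal Dz^l=lz^l+O(\rho^{l-1})$, then
$$
\mathcal Dz^{l+1}=z^{l+1}+W_{l+1}\big(\sigma'(z^l)\odot\mathcal Dz^l\big)=(l+1)z^{l+1}+O(\rho^l).
$$
This proves (6).

## F Limitations

Like the duality theorems of Jain et al., our results concern full-batch training on a fixed data set as $L\to\infty$, and they compare ToV with the linearized ideal score. They do not say how large $L$ must be.

Theorem 3 is proved only for gradient flow, and it assumes stability. It is also the only result here that depends on the recent non-oscillation preprint.

Theorem 4 does not cover ReLU activations or normalization layers. For candidates that are classified correctly with diverging margin, it says only that both scores are of lower order.
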